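\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\setenumerate{label=(\alph*),topsep=0.2em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\M}{\mathcal M}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Bo}{\mathbf B}
\newcommand{\Ro}{\mathbf R}
\newcommand{\NN}{\mathbf N}
\newcommand{\Pk}{\mathbf P_{\ker(\Ao)}}
\newcommand{\Id}{\operatorname{Id}}
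\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\title{Null Space Learning for Deconvolution:\\
A Sharp Bandwidth Threshold for\\ Discrete-Continuous Random Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Null space networks regularize an inverse problem on a set of signals that the
network itself defines. This leaves open for which signals the missing null space
component can be learned at all. We answer this question for the deconvolution of
a class of stationary random images on $\Z^d$. The images have finite variance.
They consist of a discrete part of finite entropy, generated equivariantly from
independent variables, plus independent non-atomic values on independently chosen
pixels of density $p$. If the pass band is any open set of measure larger than $p$,
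then the data determine the image, and convolutional null space networks of growing
size, trained on a single image, form a convergent regularization method. If the
measure is smaller than $p$ and the added values have a density, no method recovers
the image. For independent pixels, a low-pass filter therefore has the same
threshold as the best linear measurements. For images with finitely many gray
values, whose conditional probabilities are bounded below, we obtain the stability
rate $\delta\sqrt{\log(1/\delta)}$ from every open band. This rate is optimal for
binary images and low-pass filters.
\end{abstract}

\section{Introduction}

We are concerned with the deconvolution problem
\begin{equation}\label{eq:ip}
 \text{Recover the image } X=(X_x)_{x\in\Z^d}\text{ from }\quad Y^\delta=\Ao X+\xi\,.
\end{equation}
Image and noise are jointly stationary real random fields, measured per pixel by
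$\norm{Z}^2=\EE Z_0^2$. The noise satisfies $\norm\xi\le\delta$ and may depend on
the image in any way. The operator $\Ao$ is a real convolution with bounded
transfer function $a$ on $\T^d=\R^d/\Z^d$. We always assume that the pass band
\[
 S\coloneqq\{\omega\in\T^d\mid a(\omega)\ne0\}
\]
is open and nonempty, and that $a$ is continuous on $S$. This covers all nonzero
summable kernels, ideal low-pass filters, and open Fourier sampling masks. The
Lebesgue measure $|S|\in(0,1]$ is the number of measurements per pixel. All
frequencies outside $S$ belong to the null space.

We use the infinite lattice in order to obtain statements that do not deteriorate
with the size of the image. On a finite grid, uniqueness often holds for algebraic
reasons, which give no stability as the grid grows.

\subsection{Regularization by null space networks}

Schwab, Antholzer and Haltmeier \cite{SAH} introduced null space networks
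$\Id+\Pk\NN$, where $\NN$ is a neural network and $\Pk$ is the orthogonal projector
onto $\ker(\Ao)$. For Lipschitz continuous $\NN$, they showed that such a network,
applied after a classical regularization, converges on the set
$\M=(\Id+\Pk\NN)(\ker(\Ao)^\perp)$, and they derived rates. See \cite{HH} for a
recent account. In this theory $\M$ is defined by the network. It does not tell us
whether the images of a given model lie near $\M$ for any choice of $\NN$, and hence
whether the frequencies that a network supplies can be the true ones. We study this
question for deconvolution, one of the applications proposed in \cite{SAH}.

\subsection{Recovery from incomplete measurements}

Suppose that the pixels are independent, with a law that has a discrete part and an
absolutely continuous part of mass $p$. Then $p$ is the information dimension of
R\'enyi \cite{Renyi}. Wu and Verd\'u \cite{WV10,WV12} showed that $p$ is the
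critical number of linear measurements per pixel when the measurements can be
chosen freely. This limit is attained by generic or random matrices, by spatially
coupled random matrices \cite{DJM}, and by specially selected rows of Hadamard
matrices \cite{HA}.

In deconvolution the operator cannot be chosen, and for a low-pass filter it is
highly coherent. Standard super-resolution theorems need separated spikes
\cite{CFG}, or a bandwidth of at least twice the upper uniform density of the
spikes \cite{Donoho}. Neither applies to independently placed spikes, which form
arbitrarily large clusters. For discrete signals, the closest result is due to
Borichev, Sodin and Weiss \cite{BSW}, who build on an argument of Szeg\H{o}: a
finitely valued stationary process on $\Z$ with a spectral gap is periodic. This
gives uniqueness for finitely valued signals in dimension one, up to periodic
differences.

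\subsection{Main results}

We consider images of finite variance of the form $X_x=\Xi_x+B_xV_x$. The $B_x$ are
independent Bernoulli variables with mean $p$, and the $V_x$ are independent with a
non-atomic law. The field $\Xi$ is discrete, has finite entropy, and is generated
equivariantly from independent variables (Definition~\ref{def:image}). Its pixels
may be strongly dependent.
\begin{itemize}
\item If $|S|>p$, then $\Ao X$ determines $X$ (Theorem~\ref{thm:main}).
Convolutional null space networks, trained on a single image and growing as
$\delta\to0$, yield a convergent regularization method (Theorem~\ref{thm:conv}).
\item If $|S|<p$ and $V_0$ has a density, then $\Ao X$ does not determine $X$
(Theorem~\ref{thm:converse}).
\end{itemize}
Thus the shape and the position of the band do not affect the threshold. In every
dimension, every operator of our class attains the limit of Wu and Verd\'u for
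independent pixels whose discrete part has finite entropy
(Corollary~\ref{cor:iid}). We are not aware of an earlier result of this kind, even
for a low-pass filter in dimension one. The critical case $|S|=p$ is not treated.

We derive rates for a second class, the stationary images with finitely many gray
values whose conditional probabilities are bounded below. Here every band gives
stability of order $\delta\sqrt{\log(1/\delta)}$. Null space networks attain this
rate if $|a|$ is bounded below on $S$. The rate is optimal for binary images and
low-pass filters (Theorem~\ref{thm:rates}). None of these results bounds the size
of the networks or the cost of training.

The main step is arithmetic. On a cyclic group of prime order, Galois conjugation
permutes the pixels and therefore preserves the law of a Bernoulli set. This bounds
the typical conditioning of Fourier submatrices for an arbitrary set of
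frequencies. We use Chebotar\"ev's theorem, as in Tao's uncertainty principle
\cite{Tao}, and the idea of controlling small singular values by integrality, as in
L\"uck's approximation theorem \cite{Lueck}. The later steps adapt two classical
principles. A spectral gap is incompatible with rapid one-sided decay
\cite{Levinson}, and independent processes are disjoint from processes of zero
entropy \cite{Furstenberg}.

\subsection{Outline}

Section~\ref{sec:theory} constructs interpolation and extrapolation filters and
proves the threshold. Section~\ref{sec:deep} treats convolutional null space
networks, their training, and convergence rates. Section~\ref{sec:conclusion}
lists open problems.

\section{A theory of recoverability}\label{sec:theory}

We fix a probability space with a measure preserving action $(T^x)_{x\in\Z^d}$. Let
$\HH$ be the Hilbert space of real fields $Z_x=Z_0\circ T^x$ with $\norm Z<\infty$.
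By the spectral theorem, $a$ defines a bounded operator $\Ao$ on $\HH$. Enlarging
the probability space does not change its action on the fields already present.

A filter is a summable function $c$ on $\Z^d$. We write
$\hat c(\omega)=\sum_xc(x)e^{-2\pi ix\cdot\omega}$ and $\inner cZ=\sum_xc(x)Z_x$.
If $\sigma_Z$ is the spectral measure of $Z$, then
\begin{equation}\label{eq:spec}
 \EE|\inner cZ|^2=\int|\hat c|^2\,d\sigma_Z\,,\qquad
 \norm{\Ao Z}^2=\int|a|^2\,d\sigma_Z\,.
\end{equation}
In particular, $D\in\ker(\Ao)$ if and only if $\sigma_D(S)=0$. Since $\Ao$ is real,
$S=-S$. We put $Q_R=\{-R,\dots,R\}^d$ and $\Lambda_L=\{1,\dots,L\}^d$. The $L^2$
norm of a random variable is denoted by $\norm\cdot_2$ and the Euclidean norm by
$|\cdot|$. A Bernoulli set of density $q$ contains each site independently with
probability $q$.

\subsection{Random images}

\begin{definition}\label{def:image}
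Let $U,B,V$ be three independent i.i.d.\ fields. Suppose that $U_0$ is uniform on
$[0,1]$, that $B_0\in\{0,1\}$ has mean $p$, and that $V_0$ has a non-atomic law
$\nu$ with finite variance. Let $\Xi$ be a measurable, translation equivariant
function of $(U,B)$ such that $\Xi_0$ takes countably many real values and has
finite variance and finite entropy. We call
\[
 X_x=\Xi_x+B_xV_x
\]
a \emph{discrete-continuous image of density $p$}. It is \emph{recoverable} if
$X_0$ is almost surely equal to a measurable function of the field $\Ao X$.
\end{definition}

Examples of $\Xi$ are sampled Poisson--Voronoi mosaics with finitely many gray
values, and finite quantizations of Gaussian moving averages or of convolutional
generators driven by white noise.

We need three standard facts about entropy $H$ and mutual information $I$. Here
$\Theta$ is a discrete random variable and $\FF$ is a $\sigma$-algebra.
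\begin{enumerate}[label=(I\arabic*)]
\item\label{I1} If $W_1,\dots,W_n$ are independent given $\FF$, then
$\sum_iI(W_i;\Theta\mid\FF)\le H(\Theta\mid\FF)$.
\item\label{I2} Let $\mathcal A$ be an event determined by $(\Theta,\FF)$. Suppose
that on $\mathcal A$ the variable $W$ lies in a set determined by $(\Theta,\FF)$
that has measure at most $\rho$ under the law of $W$ given $\FF$. Then
$I(W;\Theta\mid\FF)\ge\PP(\mathcal A)\log(1/\rho)$.
\item\label{I3} Let $(W,B)$ be stationary with $H(W_0)<\infty$. If $\GG$ is
generated by $B$ and finitely many $W_y$ with $y_1\le0$, then
\[
 \limsup_{L\to\infty}L^{-d}H(W_{\Lambda_L}\mid B)\le k^{-d}H(W_{\Lambda_k}\mid\GG)\,.
\]
\end{enumerate}
The first fact follows from the chain rule. The second holds because a probability
measure carried by a set of reference measure $\rho$ has relative entropy at least
$\log(1/\rho)$. For the third, tile $\Lambda_L$ by translates of $\Lambda_k$ and
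apply the chain rule in the order of increasing first coordinate. Tiles near the
boundary contribute $o(L^d)$.

\subsection{Interpolation filters}

Chebotar\"ev's theorem states that, for a prime $n$ and $\zeta=e^{2\pi i/n}$, every
square submatrix of $(\zeta^{jx})_{j,x\in\Z_n}$ is invertible; see \cite{Tao}. We
first make it quantitative for arbitrary rows and random columns.

\begin{lemma}\label{lem:galois}
Let $n$ be prime, let $\eta,t>0$, and let $J\subseteq\Z_n$ have $m\ge(q+2\eta)n$
elements. Let $E\subseteq\Z_n$ be a Bernoulli set of density $q$. With probability
at least $1-e^{-2\eta^2n}-\log n/(2\eta t)$, there is $b\in\CC^J$ with
\begin{equation}\label{eq:dual}
 |b|\le e^t,\qquad\sum_{j\in J}b_j=1,\qquad
 \sum_{j\in J}b_j\zeta^{jx}=0\quad\text{for all }x\in E\setminus\{0\}\,.
\end{equation}
\end{lemma}

\begin{proof}
Put $f_x=(\zeta^{jx})_{j\in J}$, so that $|f_x|=\sqrt m$. For a set
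$\Gamma\subseteq\Z_n$ with $m$ elements, the Gram determinant
\[
 G(\Gamma)=\det\Bigl(\sum_{j\in J}\zeta^{j(x-y)}\Bigr)_{x,y\in\Gamma}
\]
lies in $\Z[\zeta]$ and is positive by Chebotar\"ev's theorem. The automorphism
$\zeta\mapsto\zeta^k$ maps it to $G(k\Gamma)$. Hence $\prod_{k=1}^{n-1}G(k\Gamma)$
is a positive integer. If $\Gamma$ is uniformly distributed, then so is $k\Gamma$.
It follows that $\EE\log G(\Gamma)\ge0$.

Let $x_1,\dots,x_n$ be a uniformly random enumeration of $\Z_n$. Let $d_i$ be the
distance of $f_{x_i}$ from the span of its predecessors, and put
$\lambda_i=\EE\log(\sqrt m/d_i)$ for $i\le m$. These numbers are nonnegative, and
they are nondecreasing by exchangeability. Since
$G(\{x_1,\dots,x_m\})=\prod_{i\le m}d_i^2$, their sum is at most $\frac m2\log m$.
Consequently
\[
 \lambda_{i+1}\le\frac{m\log m}{2(m-i)}\le\frac{\log n}{2\eta}
 \qquad\text{for }i\le(q+\eta)n\,.
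\]
Let $\Delta$ be the distance of $f_0$ from the span of the $f_x$ with
$x\in E\setminus\{0\}$. Translations of $\Z_n$ act on the $f_x$ by unitary maps.
Therefore, given that $E\setminus\{0\}$ has $i$ elements, $\Delta$ has the law of
$d_{i+1}$. The inequalities of Hoeffding and Markov now give $\Delta\ge e^{-t}$
with the stated probability. In that case there is a linear functional of norm at
most $e^t$ that equals one at $f_0$ and vanishes on the span. This is
\eqref{eq:dual}.
\end{proof}

The lemma loses a power of $n$ in the typical case. A window with exponentially
small spectral leakage absorbs this loss.

\begin{proposition}\label{prop:interp}
Let $E\subseteq\Z^d$ be a Bernoulli set of density $q<|S|$. There are $\gamma>0$
and, for each integer $R\ge0$, a real filter $c_R$ that is supported in $Q_R$ and
depends only on $E\cap Q_R$, with the following properties.
\begin{enumerate}
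\item $c_R$ vanishes on $E\setminus\{0\}$, and $c_R(0)\in\{0,1\}$.
\item $\eps_R\coloneqq\PP(c_R(0)=0)\to0$ as $R\to\infty$.
\item $\norm{\inner{c_R}D}_2\le e^{-\gamma R}\norm D$ for every $D\in\ker(\Ao)$,
however $D$ depends on $E$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\eta>0$ and an open set $S_0$ with $\overline{S_0}\subseteq S$ and
$|S_0|>q+2\eta$. Let $R$ be large, put $K=2R+1$, and take a prime
$n\in[K^d,2K^d]$. With $v=(1,K,\dots,K^{d-1})$, the map $\pi(x)=v\cdot x\bmod n$ is
injective on $Q_R$. The frequencies $\omega_j=jv/n\in\T^d$ satisfy
$e^{2\pi ix\cdot\omega_j}=\zeta^{j\pi(x)}$, and the mean of this expression over
$j\in\Z_n$ vanishes for $x\in Q_R\setminus\{0\}$. By Weyl's criterion they become
equidistributed as $R\to\infty$. Thus $J=\{j\mid\omega_j\in S_0\}$ has at least
$(q+2\eta)n$ elements for large $R$.

Define $w$ by $\hat w(\omega)=\prod_{l=1}^d\cos^{2R}(\pi\omega^{(l)})$, where the
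$\omega^{(l)}$ are the coordinates of $\omega$. It is a probability vector on $Q_R$
with its maximum at the origin, so $w(0)\ge K^{-d}$. Put
$w_j(x)=w(x)e^{2\pi ix\cdot\omega_j}$. Since $S_0$ has positive distance from
$S^c$, there is $\gamma>0$, independent of $R$, such that
$|\hat w_j|\le e^{-3\gamma R}$ on $S^c$ for all $j\in J$.

Independent coin tosses extend $\pi(E\cap Q_R)$ to a Bernoulli subset of $\Z_n$.
By Lemma~\ref{lem:galois} with $t=\gamma R$, a solution $b$ of \eqref{eq:dual} for
the set $\pi(E\cap Q_R)$ exists with probability $1-O(R^{-1}\log R)$. Fix one for
each pattern $E\cap Q_R$ that admits one, and set
\[
 c_R=w(0)^{-1}\operatorname{Re}\sum_{j\in J}b_jw_j\,.
\]
For all other patterns, and for small $R$, set $c_R=0$. Then (a) and (b) hold.
Moreover, pointwise on the probability space,
\[
 |\inner{c_R}D|^2\le K^{2d}e^{2\gamma R}\sum_{j\in J}|\inner{w_j}D|^2\,.
\]
The $w_j$ are deterministic. By \eqref{eq:spec}, the right side has expectation at
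most $2K^{3d}e^{-4\gamma R}\norm D^2$. This gives (c) for large $R$.
\end{proof}

By translation we obtain such a filter centered at any site $x$. We denote it by
$c_R^x$.

\subsection{Extrapolation filters}

After an automorphism of $\Z^d$ we may assume that
\begin{equation}\label{eq:circle}
 \text{every circle }\T\times\{\omega'\}\text{ with }\omega'\in\T^{d-1}\text{ meets }S\,.
\end{equation}
Indeed, the circle $\R v\bmod\Z^d$ contains the equidistributed points of the last
proof. For large $R$, all its translates therefore meet a fixed ball in $S$.
Furthermore, $v$ is the first column of a unimodular matrix. The image classes in
this paper are invariant under such a change of coordinates. From now on
$\omega_1$ denotes the first coordinate of $\omega$.

\begin{lemma}\label{lem:extra}
Assume \eqref{eq:circle} and let $\gamma>0$. There are an integer $C$ and real
filters $h_m$, $m\ge1$, supported in $Q_{Cm}\cap\{x_1<0\}$, such that
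\[
 |1-\hat h_m|\le e^{-m}\text{ on }S^c\,,\qquad
 \norm{h_m}_\gamma\coloneqq\sum_x|h_m(x)|e^{\gamma x_1}\le e^{-m}\,.
\]
\end{lemma}

\begin{proof}
Cover $\T^{d-1}$ by finitely many open sets $O_l$ such that
$I_l\times O_l\subseteq S$ for some nonempty open arcs $I_l$. Let $(\varphi_l)$ be
a smooth partition of unity subordinate to this cover. For $\eps>0$, Runge's theorem
gives polynomials $P_l$ with $|P_l(z)|\le\eps$ for $|z|\le e^{-\gamma/2}$ and
$|1-P_l(e^{2\pi i\omega_1})|\le\eps$ for $\omega_1\notin I_l$. Subtracting
constants and doubling $\eps$, we may assume $P_l(0)=0$. Define
\[
 \hat h(\omega)=\sum_l\varphi_l(\omega')P_l(e^{2\pi i\omega_1})\,.
\]
Then $h$ is summable and supported in $\{x_1<0\}$, and $|1-\hat h|\le\eps$ on
$S^c$. Cauchy's estimates give $\norm h_\gamma=O(\eps)$. After truncating and
taking the real part, we obtain a real, finitely supported $h$ for which both
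quantities are at most $1/20$. Now put
\[
 \hat h_m=\sum_{j=m+1}^{2m+1}\binom{2m+1}j\hat h^{\,j}(1-\hat h)^{2m+1-j}\,.
\]
The support of $h_m$ is as claimed. Since $\norm\cdot_\gamma$ is submultiplicative
under convolution, $\norm{h_m}_\gamma\le4^m(1/20)^{m+1}(21/20)^m\le e^{-m}$. The
function $1-\hat h_m$ is the corresponding sum over $j\le m$, and it obeys the same
bound on $S^c$.
\end{proof}

\subsection{Recovery above the threshold}

\begin{theorem}\label{thm:main}
Every discrete-continuous image of density $p<|S|$ is recoverable.
\end{theorem}

\begin{proof}
Assume \eqref{eq:circle}. Let $(U',B',V')$ be a copy of $(U,B,V)$, drawn
independently from its conditional law given $\Ao X$. The six fields are jointly
stationary. Let $X'=\Xi'+B'V'$ be the resulting image. Then $D=X-X'$ lies in
$\ker(\Ao)$, and $\norm D^2=2\,\EE\Var(X_0\mid\Ao X)$. We have to show that $D=0$.
Write $E=\{x\mid B_x=1\}$ and $E'=\{x\mid B'_x=1\}$.

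\medskip\noindent\emph{Step 1: $E=E'$.}
Choose $\tau>0$ with $p+\tau<|S|$, and let $\Gamma$ be a Bernoulli set of density
$\tau$ that is independent of everything else. Let $c_R^x$ be the filters of
Proposition~\ref{prop:interp} for the Bernoulli set $E'\cup\Gamma$. Consider the
events
\[
 \mathcal A_x=\bigl\{x\in(\Gamma\cap E)\setminus E',\ \ c_R^x(x)=1,\ \
 |\inner{c_R^x}D|\le1/R\bigr\}\,.
\]
By the proposition, $\PP(\mathcal A_x)\to\tau\,\PP(0\in E\setminus E')$ as
$R\to\infty$. On $\mathcal A_x$ the filter $c_R^x$ vanishes on $E'$ and on
$\Gamma\setminus\{x\}$. Hence
\begin{equation}\label{eq:local}
 \Bigl|V_x+\inner{c_R^x}{\Xi-\Xi'}+\sum_{y\notin\Gamma}c_R^x(y)B_yV_y\Bigr|
 \le\frac1R\qquad\text{on }\mathcal A_x\,.
\end{equation}
Let $\FF$ be generated by $U,B,\Gamma$ and the values of $V$ outside $\Gamma$.
Given $\FF$, the $V_x$ are independent, and those with $x\in\Gamma$ have law $\nu$.
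Let $\Theta$ consist of the values of $(\Xi',B')$ on $\Lambda_L+Q_R$ and the
indicators of the $\mathcal A_x$ with $x\in\Lambda_L$.

For $x\in\Lambda_L$, \eqref{eq:local} places $V_x$ in an interval of length $2/R$
that is determined by $(\Theta,\FF)$. Let $\rho_R$ be the supremum of $\nu$ over
all intervals of this length. From \ref{I1} and \ref{I2} we get
\[
 L^d\,\PP(\mathcal A_0)\log(1/\rho_R)\le H(\Theta)
 \le(L+2R)^d\bigl(H(\Xi_0)+2\log2\bigr)\,.
\]
Let $L\to\infty$ and then $R\to\infty$. Since $\nu$ has no atoms, $\rho_R\to0$.
Thus $\PP(0\in E\setminus E')=0$, and $E=E'$ by symmetry.

\medskip\noindent\emph{Step 2: The discrete part of $D$ has zero entropy given $B$.}
By Step 1,
\[
 W\coloneqq(1-B)D=(1-B)(\Xi-\Xi')
\]
is discrete with $H(W_0)<\infty$. We claim that
\begin{equation}\label{eq:zero}
 H(W_{\Lambda_L}\mid B)=o(L^d)\,.
\end{equation}
We now apply Proposition~\ref{prop:interp} to $E$, and Lemma~\ref{lem:extra} with
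the resulting $\gamma$. For $y_1\le0$ put $c^y=c^y_{|y_1|}$. This filter is
supported in $\{x_1\le0\}$. Call $y$ good if $c^y(y)=1$ and bad otherwise. We split
$D=D^{(1)}+D^{(2)}+D^{(3)}$ as follows, all unlisted entries being zero:
\begin{align*}
 D^{(1)}_y&=-\sum_{z\ne y}c^y(z)W_z\,,\quad D^{(3)}_y=\inner{c^y}D
   &&\text{if $y$ is good},\\
 D^{(2)}_y&=D_y&&\text{if $y$ is bad},\\
 D^{(3)}_y&=D_y&&\text{if }y_1\ge1\,.
\end{align*}
The two terms in the first line add up to $D_y$ because $c^y$ vanishes on
$E\setminus\{y\}$. For every $y\in\Z^d$ we have
$\norm{D^{(3)}_y}_2\le e^{\gamma y_1}\norm D$.

Let $k\ge1$ and $m=\lceil(\gamma+1)k\rceil$. For $x\in\Lambda_k$,
Lemma~\ref{lem:extra} and \eqref{eq:spec} give
\begin{align*}
 \Bigl\|D_x-\sum_zh_m(z)D_{x+z}\Bigr\|_2&\le e^{-m}\norm D\,,\\
 \Bigl\|\sum_zh_m(z)D^{(3)}_{x+z}\Bigr\|_2
 &\le e^{\gamma k}\norm{h_m}_\gamma\norm D\le e^{-k}\norm D\,.
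\end{align*}
All sites involved, including those used by $D^{(1)}$, lie in $Q_{C'k}$ for a
constant integer $C'$. Let $\GG$ be generated by $B$ and the $W_y$ with
$y\in Q_{C'k}$ and $y_1\le0$. After multiplication by $1-B_x$ we have obtained a
decomposition
\begin{equation}\label{eq:decomp}
 W_{\Lambda_k}=w^{(1)}+w^{(2)}+w^{(3)}\,.
\end{equation}
Here $w^{(1)}$ comes from $D^{(1)}$ and is $\GG$-measurable, and
$\EE|w^{(3)}|^2\le4k^de^{-2k}\norm D^2$. The vector $w^{(2)}$ comes from $D^{(2)}$.
It lies in the span $\mathcal V$ of the vectors
$((1-B_x)h_m(y-x))_{x\in\Lambda_k}$ with bad $y\in Q_{C'k}$. This subspace is
determined by $B$, and
\[
 \EE\dim\mathcal V\le(2C'k+1)^{d-1}\sum_{R=0}^{C'k}\eps_R=o(k^d)\,.
\]

To pass from \eqref{eq:decomp} to entropy, let $G$ be an independent standard
Gaussian field and let $s>0$. Then
\begin{equation}\label{eq:channel}
 H(W_{\Lambda_k}\mid\GG)\le k^dH(W_0\mid W_0+sG_0)
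 +I\bigl(W_{\Lambda_k};(W+sG)_{\Lambda_k}\mid\GG\bigr)\,.
\end{equation}
Choose an orthonormal basis adapted to $\mathcal V\oplus\mathcal V^\perp$, and let
$v_i$ be the variances, given $\GG$, of the coordinates of $W_{\Lambda_k}$. By the
capacity bound for Gaussian channels, the last term in \eqref{eq:channel} is at
most $\frac12\EE\sum_i\log(1+v_i/s^2)$. We use $\log(1+t)\le\sqrt t$ on
$\mathcal V$ and $\log(1+t)\le t$ on $\mathcal V^\perp$. With the Cauchy--Schwarz
inequality this gives the bound
\[
 \frac{\norm D}{2s}\bigl(k^d\,\EE\dim\mathcal V\bigr)^{1/2}
 +\frac{\EE|w^{(3)}|^2}{2s^2}=o(k^d)\,.
\]
Finally, $H(W_0\mid W_0+sG_0)\to0$ as $s\to0$, because $H(W_0)<\infty$ and mutual
information is weakly lower semicontinuous. Letting $k\to\infty$ and then $s\to0$,
we obtain \eqref{eq:zero} from \ref{I3}.

\medskip\noindent\emph{Step 3: $D=0$.}
Fix $r$. The cube $\Lambda_L$ contains $\lfloor L/(2r+1)\rfloor^d$ disjoint
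translates of $Q_r$. The restrictions of $U$ to them are independent given $B$.
By stationarity, \ref{I1} and \eqref{eq:zero},
\[
 \lfloor L/(2r+1)\rfloor^d\,I(U_{Q_r};W_0\mid B)\le H(W_{\Lambda_L}\mid B)=o(L^d)\,.
\]
Since $r$ is arbitrary, $W_0$ is independent of $U$ given $B$, and hence of $\Xi_0$
given $B$. Because $B=B'$, the same holds for $\Xi'_0$, and
$\EE[\Xi_0\mid B]=\EE[\Xi'_0\mid B]$. Therefore
\[
 \EE W_0^2=\EE\bigl[W_0(\Xi_0-\Xi'_0)\bigr]
 =\EE\bigl[\EE[W_0\mid B]\;\EE[\Xi_0-\Xi'_0\mid B]\bigr]=0\,.
\]
So $D$ is supported in $E$, and $D_0=\inner{c_R}D$ whenever $c_R(0)=1$. As
$R\to\infty$, Proposition~\ref{prop:interp} yields $D_0=0$.
\end{proof}

\subsection{Failure below the threshold}

The converse is a volume count in the spirit of \cite{WV10}.

\begin{theorem}\label{thm:converse}
A discrete-continuous image of density $p>|S|$ is not recoverable if $\nu$ is
absolutely continuous.
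\end{theorem}

\begin{proof}
Write $\nu=\theta\nu_0+(1-\theta)\nu_1$ with $p_0\coloneqq\theta p>|S|$, where
$\nu_0$ is supported in $[-K,K]$ and has a density bounded by $K$, for some
$K\ge1$. Realizing this mixture by coin tosses, we obtain a Bernoulli set
$E_0\subseteq\{x\mid B_x=1\}$ of density $p_0$ on which the $V_x$ are drawn
independently from $\nu_0$. Fix $t\in(0,1)$ with
$(K^2e^{2\pi})^{p_0}\,t^{p_0-|S|}<1$.

Suppose that $X$ is recoverable, and let $\eps>0$. There is a Lipschitz function
$f$ of finitely many entries of $Y=\Ao X$ with $\norm{f(Y)-X_0}_2\le\eps$. Let
$\varphi\colon\T^d\to[0,1]$ be even and continuous, with compact support in $S$.
Let $\Ao_L$ be the periodic convolution on $\Lambda_L$ with transfer function
$\varphi a$. Its rank is at most $(|S|+o(1))L^d$. Uniform approximation of
$\varphi a$ by trigonometric polynomials shows that
\[
 \limsup_{L\to\infty}L^{-d}\,\EE|Y_{\Lambda_L}-\Ao_LX_{\Lambda_L}|^2
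 \le\int|(1-\varphi)a|^2\,d\sigma_X\,.
\]
The right side is arbitrarily small for suitable $\varphi$. Apply $f$ to the
translates of $\Ao_LX_{\Lambda_L}$, and use the value zero near the boundary. For
suitable $\varphi$ and large $L$, this gives a function $\tilde X$ of
$\Ao_LX_{\Lambda_L}$ with $\EE|\tilde X-X_{\Lambda_L}|^2\le4\eps^2L^d$.

Condition on $U,B,E_0$ and on all values of $V$ except
$v=(V_x)_{x\in E_0\cap\Lambda_L}\in\R^n$. The restriction $\tilde v$ of
$\tilde X-\Xi$ to these sites is a function of $\Pi v$, where $\Pi$ is an
orthogonal projector of rank $r\le\operatorname{rank}\Ao_L$. The density of $v$ is
at most $K^n$, and $|\Pi v|\le K\sqrt n$. A ball of radius $\sqrt n$ in any
dimension has volume at most $e^{\pi n}$, since $\int e^{-\pi|u|^2}du=1$. By
Fubini's theorem, the conditional probability of $|v-\tilde v|\le t\sqrt n$ is
therefore at most
\[
 K^n\cdot K^re^{\pi n}\cdot t^{n-r}e^{\pi n}\le(K^2e^{2\pi})^n\,t^{n-r}\,.
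\]
As $n/L^d\to p_0$ almost surely, this tends to zero. Hence $4\eps^2\ge t^2p_0$,
which is false for small $\eps$.
\end{proof}

\begin{corollary}\label{cor:iid}
Let the pixels of $X$ be independent, with finite variance and law
$(1-p)\mu+p\nu$. Suppose that $\mu$ is discrete with finite entropy and that $\nu$
is absolutely continuous. Then $X$ is recoverable if $|S|>p$, and it is not
recoverable if $|S|<p$.
\end{corollary}

\begin{proof}
Take $\Xi_x=(1-B_x)\phi(U_x)$, where $\phi(U_0)$ has law $\mu$, and apply
Theorems~\ref{thm:main} and~\ref{thm:converse}.
\end{proof}

\section{Convolutional null space learning}\label{sec:deep}

We now turn recoverability into a regularization method. We write $\Ao^+$ for the
Moore--Penrose inverse and $\Bo_\alpha=(\Ao^*\Ao+\alpha\Id)^{-1}\Ao^*$ for Tikhonov
regularization. The visible part of the image is $Z=\Ao^+\Ao X=X-\Pk X$.

\subsection{Networks and training}

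\begin{definition}
A \emph{convolutional network} is a map $\NN\colon\HH\to\HH$ of the form
\[
 \NN(Z)_x=\sum_{j=1}^m\beta_j\operatorname{ReLU}\Bigl(b_j+\sum_{y\in Q_m}w_j(y)Z_{x+y}\Bigr)\,.
\]
We denote by $\mathcal N_m$ the set of such maps with all parameters in $[-m,m]$.
The associated null space network is $\Id+\Pk\NN$.
\end{definition}

The networks in $\mathcal N_m$ have a common Lipschitz constant $K_m$ on $\HH$. By
\cite[Theorem~1]{Hornik}, networks with one hidden layer and a bounded nonconstant
activation are dense in $L^2$ of any finite measure on $\R^n$. We apply this to
$\operatorname{ReLU}(t)-\operatorname{ReLU}(t-1)$ and use martingale convergence.
It follows that, for every field $Z$,
\begin{equation}\label{eq:dense}
 \text{the variables $\NN(Z)_0$ are dense in the square integrable functions of $Z$.}
\end{equation}
Networks that are bounded functions of their inputs suffice for this.

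For training we use one realization of $X$, together with its visible part. Let
$\NN_{m,L}$ be a minimizer of
\begin{equation}\label{eq:train}
 L^{-d}\sum_{x\in\Lambda_L}|\NN(Z)_x-X_x|^2\qquad\text{over }\NN\in\mathcal N_m\,.
\end{equation}
After training, $\NN_{m,L}$ is regarded as a fixed map on $\HH$. Errors measured in
$\HH$ thus refer to new images.

\subsection{Convergence and convergence rates}

\begin{theorem}\label{thm:conv}
Let $X$ be a discrete-continuous image of density $p<|S|$, and let
$\M\subseteq\HH$ be the set of fields with the law of $X$. There are $m(\delta)$
and $L(\delta)$, depending only on $a$ and on this law, such that for almost every
training image the maps
\[
 \Ro_\delta=(\Id+\Pk\NN_{m(\delta),L(\delta)})\circ\Bo_\delta
\]
satisfy
\[
 \lim_{\delta\to0}\sup\bigl\{\norm{\Ro_\delta(Y^\delta)-\tilde X}\bigm|
 \tilde X\in\M,\ \norm{Y^\delta-\Ao\tilde X}\le\delta\bigr\}=0\,.
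\]
\end{theorem}

\begin{proof}
Since $\Ao X=\Ao Z$, Theorem~\ref{thm:main} shows that $X_0$ is a function of $Z$.
By \eqref{eq:dense}, $e_m\coloneqq\min_{\NN\in\mathcal N_m}\norm{\NN(Z)-X}^2\to0$.

The pair $(X,Z)$ is ergodic, being an equivariant function of an i.i.d.\ field. The
loss in \eqref{eq:train} is Lipschitz continuous on the compact parameter set, with
an integrable Lipschitz constant. By the ergodic theorem, applied to finite nets of
parameters, \eqref{eq:train} converges almost surely to $\norm{\NN(Z)-X}^2$,
uniformly on $\mathcal N_m$. Choose $L_m$ such that the uniform deviation exceeds
$1/m$ with probability at most $2^{-m}$. By the Borel--Cantelli lemma, for almost
every training image and all large $m$, the network $\NN=\NN_{m,L_m}$ satisfies
$\norm{\NN(Z)-X}^2\le e_m+2/m$.

We have $(\Id+\Pk\NN)(Z)-X=\Pk(\NN(Z)-X)$. If $\norm{Y^\delta-\Ao X}\le\delta$, then
\[
 \norm{\Bo_\delta Y^\delta-Z}\le b(\delta)\coloneqq\norm{\Bo_\delta\Ao X-Z}+\sqrt\delta/2\,,
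\]
and $b(\delta)\to0$ as $\delta\to0$. The reconstruction error is therefore at most
$(e_m+2/m)^{1/2}+(1+K_m)b(\delta)$. This bound depends on $X$ only through its law.
Let $m(\delta)\to\infty$ so slowly that $K_{m(\delta)}b(\delta)\to0$, and put
$L(\delta)=L_{m(\delta)}$.
\end{proof}

For the rates, let $F\subseteq\R$ be a finite set with at least two elements, and
let $\kappa>0$. We denote by $\M_\kappa$ the set of $F$-valued fields $X\in\HH$
with
\begin{equation}\label{eq:energy}
 \PP\bigl(X_0=t\mid(X_x)_{x\ne0}\bigr)\ge\kappa\qquad\text{for all }t\in F\,.
\end{equation}
Every stationary nearest neighbor Ising or Potts field at positive temperature
satisfies this condition for some $\kappa$. Definition~\ref{def:image} is not
assumed here.

\begin{theorem}\label{thm:rates}
Put $r(\delta)=\delta\sqrt{\log(1/\delta)}$. The following statements hold for
$0<\delta\le1/2$, with constants $C,c>0$ that depend only on $a$, $F$ and $\kappa$.
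\begin{enumerate}
\item If $X\in\M_\kappa$, if $X'\in\HH$ is any $F$-valued field, and if
$\norm{\Ao X-\Ao X'}\le\delta$, then $\norm{X-X'}\le Cr(\delta)$.
\item Suppose that $\inf_S|a|>0$. There is a convolutional network $\NN_\delta$
such that
\[
 \norm{(\Id+\Pk\NN_\delta)(\Ao^+Y^\delta)-X}\le Cr(\delta)
\]
for all $X\in\M_\kappa$ and all $Y^\delta\in\HH$ with
$\norm{Y^\delta-\Ao X}\le\delta$.
\item Suppose that $F=\{0,1\}$, that $\kappa\le1/2$, and that $\HH$ contains a
field of independent fair bits. Suppose that $a$ is low-pass, in the sense that it
vanishes near $\{\omega_1=1/2\}$. Then every reconstruction map has worst case
error at least $c\,r(\delta)$ on $\M_\kappa$ at noise level $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to consider small $\delta$.

(a) Assume \eqref{eq:circle} and put $D=X-X'$. Let $\Delta$ be the smallest
distance between distinct points of $F-F$. Take $h_1$ from Lemma~\ref{lem:extra}
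and put $g=1-\hat h_1$. Choose an even, smooth, real function $\psi$ that equals
one near $S^c$ and is supported in $\{|g|<1/2\}$. Define filters $u,v$ by
$\hat u=\psi g^m$ and $\hat v=(1-\psi)g^m$. Then
\[
 \sum_x|u(x)|\le C\norm{\psi g^m}_{C^d}\le Cm^d2^{-m}\,.
\]
We can therefore fix $m$ such that $|\inner uD|\le\Delta/4$ for all fields with
values in $F-F$. The function $\hat v$ has compact support in $S$, so
$|\hat v|\le C|a|$ and $\norm{\inner vD}_2\le C\delta$.

The variable $\inner{u+v}D$ equals $D_0$ plus a linear combination of finitely many
$D_x$ with $x_1<0$. If $|\inner vD|<\Delta/4$, rounding recovers $D_0$ from these
entries. This fails with probability at most $C\delta^2$. Fano's inequality and
\ref{I3}, with $k=1$ and constant $B$, give
\[
 \limsup_{L\to\infty}L^{-d}H(D_{\Lambda_L})\le Cr(\delta)^2\,.
\]
On the other hand, $D_x>0$ excludes $X_x=\min F$, and $D_x<0$ excludes
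$X_x=\max F$. Enumerate $\Lambda_L$ and write $X_{<x}$ for the entries that precede
$x$. The chain rule, \eqref{eq:energy} and \ref{I2} with $\rho=1-\kappa$ yield
\[
 H(D_{\Lambda_L})\ge\sum_{x\in\Lambda_L}I(X_x;D_x\mid X_{<x})
 \ge\kappa L^d\,\PP(D_0\ne0)\,.
\]
Since $D$ is bounded, (a) follows.

(b) Here $\Ao^+$ is bounded. Let $\Ao_0$ be a real convolution whose transfer
function is smooth, nonzero and supported in $S$. The field
$\tilde Z=\Ao^+Y^\delta$ satisfies
\begin{equation}\label{eq:laws}
 \norm{\tilde Z}\le C_0\,,\qquad\norm{\Ao_0(\tilde Z-X)}\le C_0\delta
\end{equation}
for a constant $C_0$. Let $\mathcal P$ be the set of all stationary laws of pairs
$(X,\tilde Z)$ on $(F\times\R)^{\Z^d}$ that obey \eqref{eq:energy} and
\eqref{eq:laws}. This set is convex and tight. It is also weakly closed. Indeed,
\eqref{eq:energy} is a family of linear inequalities between cylinder
probabilities, second moments are lower semicontinuous, and $\Ao_0$ is a norm limit
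of convolutions with finite support.

The bounded convolutional networks form a linear space. On it, the risk
$\EE|\NN(\tilde Z)_0-X_0|^2$ is convex in $\NN$, and it is affine and continuous in
the law. Since $\mathcal P$ is compact, the minimax theorem \cite{Fan} and
\eqref{eq:dense} give
\[
 \inf_{\NN}\,\sup_{\mathcal P}\,\EE|\NN(\tilde Z)_0-X_0|^2
 =\sup_{\mathcal P}\,\EE\Var(X_0\mid\tilde Z)\,.
\]
For a law in $\mathcal P$, let $X'$ be a conditionally independent copy of $X$
given $\tilde Z$. Then $\norm{\Ao_0(X-X')}\le2C_0\delta$. Part (a) for $\Ao_0$ shows
that $\EE\Var(X_0\mid\tilde Z)=\frac12\norm{X-X'}^2\le Cr(\delta)^2$. Hence one
network $\NN_\delta$ has risk at most $2Cr(\delta)^2$ on all of $\mathcal P$. It
remains to note that
\[
 (\Id+\Pk\NN_\delta)(\tilde Z)-X
 =\Ao^+(Y^\delta-\Ao X)+\Pk(\NN_\delta(\tilde Z)-X)\,.
\]

(c) Let $X$ consist of independent fair bits. In every row in the first coordinate
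direction, interchange all occurrences of the two words
\[
 1110\,(01)^\ell\,1000\qquad\text{and}\qquad1110\,(10)^\ell\,1000\,.
\]
Occurrences cannot overlap, because each word ends with $0$ and contains $111$ only
at its start. The interchange thus keeps their positions. Given these positions
and all other bits, each occurrence is either word with probability $1/2$,
independently. So the resulting field $X'$ has the law of $X$, and both lie in
$\M_\kappa$.

Occurrences have frequency $2^{-2\ell-7}$. Each contributes an alternating run of
$2\ell$ signs to $D=X-X'$. Hence $\norm D^2=2\ell\cdot2^{-2\ell-7}$, whereas the
field $(D_x+D_{x+e_1})_x$ has squared norm $2\cdot2^{-2\ell-7}$. Since
$|a(\omega)|\le C|1+e^{2\pi i\omega_1}|$, we get $\norm{\Ao D}\le C2^{-\ell}$. Take
the smallest $\ell$ with $C2^{-\ell}\le\delta$. Then $\Ao X$ is admissible data for
both images, and $\norm D\ge2c\,r(\delta)$. Every reconstruction has error at least
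$\norm D/2$ for one of them.
\end{proof}

For an ideal low-pass filter, a fixed Lipschitz null space network that reproduced
all of $\M_\kappa$ would have error $O(\delta)$. In the setting of part (c) this is
impossible. This explains why our networks, unlike those in \cite{SAH}, depend on
the noise level.

\section{Conclusion}\label{sec:conclusion}

We have determined when the null space component of a convolution can be learned
for discrete-continuous images whose continuous values have a density. Apart from
the critical case, the answer depends only on whether the measure of the open pass
band exceeds the fraction $p$ of continuous pixels. Above this threshold,
convolutional null space networks trained on one image converge to the true image.
Below it, no method does.

Several questions remain open. The first is the case $|S|=p$. For singular
continuous $\nu$, Theorem~\ref{thm:main} still applies, but we do not know whether
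a smaller band suffices. The Galois argument needs independently placed continuous
pixels, and we have rates only for finitely many gray values. Finally, our results
concern what the data determine. It is open whether networks of moderate size, or
any efficient algorithm, can reach the threshold.

\end{document}
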